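# Exact Clustering: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 Hard constraint

### Model

This note gives a short, self-contained proof of the exact clustering rate in Lemma 1 of Hu (2021). It also corrects the separation constant in that lemma, which strengthens the bound (Remark 2).

There are $K$ categories, divided into $R\ge 2$ groups. Category $k$ supplies $n$ independent vectors $X_{k1},\dots,X_{kn}\sim N_p(0,\Omega_k^{-1})$, with sample covariance $S_k=n^{-1}\sum_i X_{ki}X_{ki}^\top$. Unknown means are treated in Remark 3. The precision matrices are positive definite and have the form

$$\Omega_k=\Theta_0+u_k\Theta_{z(k)},\qquad k\in[K].$$

Here $z(k)\in[R]$ is the group of category $k$, and $u_k\in\mathbb R$ is its degree parameter. We put $U=\operatorname{diag}(u_1,\dots,u_K)$ and write $M$ for the membership matrix of $z$.

### Notations

1. Stars mark the true parameters and hats mark estimates. From now on,
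$$\Omega_k=\Theta_0^*+u_k^*\Theta^*_{z^*(k)},\qquad \hat\Omega_k=\hat\Theta_0+\hat u_k\hat\Theta_{\hat z(k)}.$$
2. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\cos(A,B)=\langle A,B\rangle/(\|A\|_F\|B\|_F)$. The cosine of two positive definite matrices is positive.
3. With $D_{ar}=|\{k:z^*(k)=a,\ \hat z(k)=r\}|$, the clustering error is
$$MCR(\hat M,M^*)=\max_{r,\ a\ne a'}\min\{D_{ar},D_{a'r}\}.$$
It is positive exactly when $\hat z$ gives the same label to two categories from different true groups.

### Parameter Space

Fix $m>0$, $0<\delta<1$ and $0<\tau_1<\tau_2$. The search space $\mathcal P$ consists of the triples $(U,M,\{\Theta_r\})$ such that

- $\Theta_0,\dots,\Theta_R$ are positive definite;
- $\cos(\Theta_r,\Theta_{r'})<\delta$ for distinct $r,r'\in[R]$;
- $|u_k|>m$ for every $k\in[K]$;
- $\sum_{k:z(k)=r}u_k=0$ and $\sum_{k:z(k)=r}u_k^2=1$ for every $r\in[R]$.

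The truth lies in the subset $\mathcal P^*$ on which all eigenvalues of $\Theta_0,\dots,\Theta_R$ belong to $(\tau_1,\tau_2)$. The constraints on $u$ force $|u_k|\le1$ and at least two members in each group. Hence

$$2m^2<1,\qquad \Omega_k\preceq 2\tau_2I.\tag{1}$$

### Estimator

The constrained MLE is any minimizer over $\mathcal P$ of

$$\mathcal Q(U,M,\{\Theta_r\})=\sum_{k\in[K]}\Big[\langle S_k,\Theta_0+u_k\Theta_{z(k)}\rangle-\log\det(\Theta_0+u_k\Theta_{z(k)})\Big],$$

where $\mathcal Q=+\infty$ unless every $\Theta_0+u_k\Theta_{z(k)}$ is positive definite. We use optimality only through

$$\mathcal Q(\hat U,\hat M,\{\hat\Theta_r\})\le\mathcal Q(U^*,M^*,\{\Theta_r^*\}),\tag{2}$$

so the argument does not require the minimum to be attained.

### Exact Clustering rate

**Lemma 1** (Exact clustering rate)**.** *Let the true parameters lie in $\mathcal P^*$. Every estimator in $\mathcal P$ satisfying (2), and in particular the MLE, obeys*

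$$\mathbb P\big(MCR(\hat M,M^*)=0\big)\ge1-2\exp\left(-\frac{n\,m^2\tau_1^2(1-\delta)}{800\,\tau_2^2\,p^2K}\right).\tag{3}$$

*Consequently, with $\varepsilon=\lceil (K-R+1)/2\rceil$,*

$$\mathbb P\big(MCR(\hat M,M^*)=0\big)\ge1-\sum_{\epsilon\in[\varepsilon]}K^R\left\{1-\left[1-C_1\exp\left(-C_2n\frac{m^2F^2\epsilon}{32\tau_2^4p^2K}\right)\right]_+^K\right\}\tag{4}$$

*for all $C_1\ge1$, all $0<C_2\le\tau_2^2/25$, and every real value $F^2\le F_0^2:=2m^2\tau_1^2(1-\delta)$.*

**Remark 1** (The constants)**.** Inequality (4) is the bound of Hu (2021). The positive part $[x]_+=\max\{x,0\}$ has no effect when $C_1=1$ and $F^2\ge0$. Hu takes unspecified $C_1,C_2$ from Lemma 1 of Rothman et al. (2008), where they depend on an upper bound $\bar k$ for the eigenvalues of the covariance matrix. By (1), $\bar k\ge1/(2\tau_2)$. Thus $C_1=1$ and $C_2=1/(100\bar k^2)$ are admissible constants of the same kind.

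**Remark 2** (The separation constant)**.** Hu's value is $F^2=2m^2\tau_1^2-2\delta\tau_2^2/m^2$. It is smaller than $F_0^2$, so (4) covers it.

That value is, however, negative throughout $\mathcal P^*$. Indeed, $\delta>\cos(\Theta_1^*,\Theta_2^*)\ge\tau_1^2/\tau_2^2$ and $m<1$. With this value, (4) is trivial. Without the positive part, as originally printed, it is false for even $K$ and large $n$, because the right side tends to $+\infty$. The positive value $F_0^2$ gives the intended exponential rate in $n$ on all of $\mathcal P^*$.

The proof below uses $\tau_1$ only through $\tau_1\le\tau_2$ and $\|\Theta_r^*\|_F\ge\tau_1$. It therefore also applies if $\tau_1$ is read as a lower bound on the Frobenius norms, in which case Hu's value can be positive.

**Remark 3** (Unknown means)**.** Up to a fixed positive factor, a centered sample covariance has the law of $S_k$ with $n-1$ observations. Multiplying every $S_k$ by $c>0$ divides the minimizing $\hat\Theta_r$ by $c$ and preserves $\hat M$. So for $n\ge2$, the lemma holds for the MLE from centered data with $n-1$ in place of $n$. This at most halves $C_2$.

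**Remark 4** (Earlier work)**.** The only earlier argument we know for this result is Hu's. We keep three of its ideas: comparing the likelihood with that of the truth, removing the intercept by centering, and examining a wrongly merged pair of categories.

Hu's argument sums over memberships and error levels. It imports a separation inequality from another note and a tail bound from Rothman et al. (2008). It also uses a quadratic lower bound for $\mathcal Q$ that holds only near the truth. Rothman et al. justify such a bound by an integral Taylor expansion and a convexity argument.

Here a matrix square root reduces the likelihood estimate to $\log(1+x)\le x$, which holds globally. One event then handles all memberships, and no union bound or outside lemma is needed. The square root device is the one used to bound squared Hellinger distance by Kullback–Leibler divergence (Tsybakov, 2009, Section 2.4). Step I is a standard Chernoff bound; for the use of $\cosh$ with norms, see Pinelis (1994).

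*Proof of Lemma 1.* Let $\Omega,\hat\Omega,S$ be the block diagonal matrices with blocks $\Omega_k,\hat\Omega_k,S_k$. Put

$$E=\Omega^{1/2}S\,\Omega^{1/2}-I,\qquad N=Kp^2,\qquad t=\frac{m\tau_1\sqrt{1-\delta}}{10\tau_2}\le\frac1{10}.$$

We show that $\|E\|_F\le t$ with high probability, and that this event forces exact clustering.

**Step I: Noise**

Each of the $N$ entries $e_1,\dots,e_N$ in the diagonal blocks of $E$ is an average of $n$ independent copies of $g^2-1$ or of $gg'$, where $g,g'$ are independent standard normals. The log moment generating functions of these two variables are $-s-\frac12\log(1-2s)$ and $-\frac12\log(1-s^2)$. Both are at most $2s^2$ for $|s|\le1/4$.

The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, since its power series has positive coefficients. Therefore

$$\mathbb E\cosh\left(\frac{ns\|E\|_F}{\sqrt N}\right)\le\frac1N\sum_{i=1}^N\mathbb E\cosh(nse_i)\le \exp(2ns^2).$$

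Markov's inequality with $s=t/(4\sqrt N)$ gives

$$\mathbb P(\|E\|_F>t)\le2\exp\left(2ns^2-\frac{nst}{\sqrt N}\right)=2\exp\left(-\frac{nt^2}{8N}\right).\tag{5}$$

**Step II: Upper bound**

Suppose $\|E\|_F\le t$. Let $B=(\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2})^{1/2}-I$ and $b=\|B\|_F$, so that

$$\hat\Omega-\Omega=\Omega^{1/2}(2B+B^2)\,\Omega^{1/2}.$$

Applying $\log(1+x)\le x$ to the eigenvalues of $B$ gives $\log\det(I+B)\le\operatorname{tr}B$. So (2) yields

$$\begin{aligned}
0&\ge\langle I+E,\,2B+B^2\rangle-2\log\det(I+B)\\
&\ge b^2+\langle E,\,2B+B^2\rangle\\
&\ge b^2-t(2b+b^2).
\end{aligned}$$

Hence $b\le2t/(1-t)$, and $2b+b^2\le4t/(1-t)^2<5t$. By (1),

$$\|\hat\Omega-\Omega\|_F\le2\tau_2(2b+b^2)<10\tau_2t=m\tau_1\sqrt{1-\delta}.\tag{6}$$

**Step III: Lower bound**

Suppose $MCR(\hat M,M^*)>0$, and pick $k,l$ with $\hat z(k)=\hat z(l)$ and $z^*(k)\ne z^*(l)$. Choose a unit vector $v\in\mathbb R^K$ supported on $\{k,l\}$ with $v_k\hat u_k+v_l\hat u_l=0$. Let $w$ be $v$ with its mean subtracted from every coordinate, so that $\|w\|_2\le1$.

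The degree parameters sum to zero in each group. Thus the $\hat\Omega_j$ average to $\hat\Theta_0$ and the $\Omega_j$ average to $\Theta_0^*$. It follows that

$$\sum_jw_j\hat\Omega_j=\sum_jv_j(\hat\Omega_j-\hat\Theta_0)=0,\qquad\sum_jw_j\Omega_j=\sum_jv_j(\Omega_j-\Theta_0^*)=Y_k+Y_l,$$

where $Y_j=v_ju_j^*\Theta^*_{z^*(j)}$. The angle condition gives $2|\langle Y_k,Y_l\rangle|\le\delta(\|Y_k\|_F^2+\|Y_l\|_F^2)$. By Cauchy–Schwarz,

$$\begin{aligned}
\|\hat\Omega-\Omega\|_F^2&\ge\Big\|\sum_jw_j(\Omega_j-\hat\Omega_j)\Big\|_F^2=\|Y_k+Y_l\|_F^2\\
&\ge(1-\delta)\big(\|Y_k\|_F^2+\|Y_l\|_F^2\big)\ge(1-\delta)m^2\tau_1^2.
\end{aligned}\tag{7}$$

**Step IV: Combine**

Inequalities (6) and (7) cannot both hold. So $\|E\|_F\le t$ implies $MCR(\hat M,M^*)=0$, and (5) gives (3).

To obtain (4), let $q=C_1\exp\big(-C_2nm^2F^2/(32\tau_2^4p^2K)\big)$. By (1), $F^2\le\tau_1^2(1-\delta)$. Since $C_1\ge1$ and $C_2\le\tau_2^2/25$, inequality (3) bounds the failure probability by

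$$\min\{1,2q\}\le K^R\min\{1,q\}\le K^R\big\{1-[1-q]_+^K\big\}.$$

This is the term $\epsilon=1$ of the sum in (4), and the other terms are nonnegative. $\square$
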